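\documentclass[10pt,leqno]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Discretization of the Bilevel Kantorovich Problem]{Discretization of the
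Bilevel Kantorovich Problem: Sharp Rates for the Quadratic Cost and Arbitrary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the discretization of the bilevel Kantorovich problem in dimension $d\geq2$.
The given marginal is an arbitrary probability measure, and the objective is Lipschitz
continuous in the $1$-Wasserstein distance. For smooth costs that satisfy the weak
Ma--Trudinger--Wang condition and the usual twist and convexity assumptions, a control
mesh of size $h$ and a data error $\eps$ cause an error $O(h^{1/2}+\eps^{1/3})$.
For general smooth, uniformly convex costs, convergence can fail.
The remaining results concern the quadratic cost on a cube, where both exponents are
sharp. The best worst-case rate for $N$ control nodes chosen independently of the data
is exactly $N^{-1/(2d-1)}$. Random nodes attain it in expectation, and Cartesian grids
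do not. With $N$ nodes adapted to the solution, the error is $O(\rho^{2/3})$ if $N$ balls
of radius $\rho$ cover the support of the solution. This exponent is sharp for $d\geq3$,
and the worst-case error then lies between $N^{-2/(3d-2)}$ and $N^{-2/(3d-1)}$, up to
logarithms.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the approximation of the bilevel problem
\begin{equation}\tag{BK}\label{eq:BK}
\left\{\quad
\begin{aligned}
\min_{\pi,\mu}\quad&\JJ(\pi)\\
\text{s.t.}\quad&\mu\in\PP(\Omega_1),\quad
\pi\in\argmin\Big\{\int_\Omega c\dd\tilde\pi\colon\tilde\pi\in\Pi(\mu,\nu)\Big\}
\end{aligned}
\right.
\end{equation}
by problems with finitely many control variables. The cost $c$ on
$\Omega=\Omega_1\times\Omega_2$ and the probability measure $\nu$ on $\Omega_2$ are given.
The control is the probability measure $\mu$ on $\Omega_1$, and $\Pi(\mu,\nu)$ is the set of
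transport plans between the two. Hillbrecht and Meyer \cite{HM22} introduced \eqref{eq:BK}
as a model for identifying a marginal from observations of a transport process. They proved
that \eqref{eq:BK} and a quadratic regularization of it have solutions for every $\nu$.

In computations, $\mu$ is restricted to a finite set $Z$ of nodes, and $\nu$ may be replaced
by a discrete measure $\nu'$. Doing both gives the bilevel Hitchcock problem of \cite{Hil24}.
The limit of vanishing regularization is studied in \cite{HMM22} for the continuous problem,
under additional assumptions, and in \cite{Hil24} for fixed nodes. We are not aware of an
error estimate that connects the discrete problem to \eqref{eq:BK}.

The difficulty is that optimality of a plan does not survive rounding. If the marginals are
moved to nearby nodes and the lower-level problem is solved again, the plan can change by an
amount of order one. The known stability estimates exclude this by regularity assumptions.
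They require a Lipschitz optimal map or a strongly $c$-concave potential
\cite{Gig11,LN21,GMT22}, a marginal with a density \cite{Ber21,DM23}, or an upper Ahlfors
condition with exponent above $d-1$ \cite{For26}. None of these is available for general
$\nu$. Related questions arise in screening problems, see \cite{FKM11} for qualitative
stability with regular data and \cite{GW21} for the repair of approximately incentive
compatible mechanisms. That repair controls the revenue, whereas a general objective
requires control of the whole plan.

We determine the discretization error without any assumption on $\nu$. Throughout,
$\Omega_1,\Omega_2\subset\R^d$ with $d\geq2$, and $\JJ$ is Lipschitz continuous in the
$1$-Wasserstein distance $W$. There are three results.

\emph{General meshes.} Let $c$ be smooth and twisted and satisfy the weak
Ma--Trudinger--Wang (MTW) condition on suitably convex domains, see Section~\ref{sec:assu}.
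If $Z$ has mesh size $h$, the error is at most of order $h^{1/2}+W(\nu,\nu')^{1/3}$
(Theorem~\ref{thm:mesh}). Both exponents are sharp for the quadratic cost
(Proposition~\ref{prop:sharp}). Smoothness and twist alone do not suffice: convergence fails
for a smooth, uniformly convex function of $x-y$ in $\R^4$ (Example~\ref{ex:counter}).

\emph{Prescribed nodes.} Consider the quadratic cost on a cube, keep $\nu$ exact, and choose
$N$ nodes without knowing $\nu$ or $\JJ$. The best possible worst-case error is of order
\[
N^{-1/(2d-1)}.
\]
Independent uniform nodes attain this rate in expectation, and no deterministic or random
choice does better (Theorems~\ref{thm:random} and~\ref{thm:randomlower}). Cartesian grids
only achieve $N^{-1/(2d)}$.

\emph{Adapted nodes.} In the same setting, let the nodes depend on the solution $\pi$.
If $N$ balls of radius $\rho$ cover its support, the error is at most of order $\rho^{2/3}$,
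and this exponent is sharp for $d\geq3$. For such $d$, the worst-case error lies between
$N^{-2/(3d-2)}$ and $N^{-2/(3d-1)}$, up to logarithms
(Theorems~\ref{thm:free} and~\ref{thm:freelower}). We do not close the gap between these two
exponents. They do show that accuracy $\theta$ can require $\theta^{-3d/2+O(1)}$ atoms,
although $O(\theta^{-d})$ atoms suffice to approximate $\mu$ and $\pi$ as measures.

All upper bounds use the freedom to move the control before rounding it. For the quadratic
cost, this step combines two known facts: displacement interpolation \cite{McC97} makes the
potential strongly convex, and strongly convex potentials give stability \cite{Gig11,LN21}.
We construct a substitute for displacement interpolation under the MTW condition. The finer
rates rest on a further observation. An atom needs an accurate position only if it competes
with a distant atom, and in that case it can slide along a segment at little cost. The nodes
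therefore only have to come close to segments, and not to individual points.

Section~\ref{sec:prelim} recalls the facts on the Kantorovich problem that we need.
In Section~\ref{sec:move} we show how to restore optimality by moving the first marginal.
Sections~\ref{sec:mesh}, \ref{sec:random}, and~\ref{sec:free} treat general meshes,
prescribed nodes, and adapted nodes, in this order.

\subsection{Notation and Standing Assumptions}\label{sec:assu}

\subsubsection*{Domains}
Let $d\geq2$, and let $\Omega_1,\Omega_2\subset\R^d$ be compact with non-empty interior.
On $\R^d\times\R^d$ we use the metric $|x-x'|+|y-y'|$. The letter $C$ denotes positive
constants that depend only on $\Omega$ and $c$ and may change from line to line.

\subsubsection*{Marginals}
We write $\PP(\cdot)$ for the Borel probability measures, $W$ for the $1$-Wasserstein
distance, and $d_H$ for the Hausdorff distance induced by $W$. The \emph{gap} of a plan
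$\pi\in\Pi(\mu,\nu)$ is
\[
\GG(\pi)\coloneqq\int_\Omega c\dd\pi-\min_{\tilde\pi\in\Pi(\mu,\nu)}\int_\Omega c\dd\tilde\pi .
\]
For compact $Z\subset\Omega_1$, let $\FF(Z,\nu)$ be the set of all plans with zero gap,
second marginal $\nu$, and first marginal supported in $Z$. The feasible plans of
\eqref{eq:BK} form the set $\FF(\nu)\coloneqq\FF(\Omega_1,\nu)$.

\subsubsection*{Cost Function}
Except in Example~\ref{ex:counter}, we assume the following.
\begin{itemize}
\item[(C1)] We have $c\in C^4(\R^d\times\R^d)$ and $\det D^2_{xy}c\neq0$ on $\Omega$.
For $(x,y)\in\Omega$, the maps $\nabla_yc(\cdot,y)$ and $\nabla_xc(x,\cdot)$ are injective on
$\Omega_1$ and $\Omega_2$, respectively.
\item[(C2)] For $y\in\Omega_2$, the set $Q_y\coloneqq\nabla_yc(\Omega_1,y)$ is convex.
We denote the inverse of $\nabla_yc(\cdot,y)$ by $\chi_y\colon Q_y\to\Omega_1$.
\item[(C3)] For $y,y'\in\Omega_2$, the function $q\mapsto c(\chi_y(q),y')-c(\chi_y(q),y)$
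is quasiconcave on $Q_y$.
\end{itemize}
Condition (C3) is Loeper's maximum principle \cite{Loe09}. If the domains are closures of
open sets, (C1) holds, and (C2) holds in both variables, then (C3) follows from the weak form
of the condition of \cite{MTW05}, see \cite[Theorem~3.3]{FKM13}.

By the \emph{quadratic setting} we mean
\[
\Omega_1=\Omega_2=K\coloneqq[-1,1]^d,\qquad c(x,y)=\tfrac12|x-y|^2 .
\]
It satisfies (C1)--(C3), since the function in (C3) is then affine.

\subsubsection*{Bilevel Objective}
After scaling, $\JJ\colon\PP(\Omega)\to\R$ is $1$-Lipschitz with respect to $W$. It may depend
on $\mu$ through $\pi$. Examples are integrals of Lipschitz functions and the $W$-distances
of $\pi$ or $\mu$ to measurements. Tracking in total variation is not covered.

We state all results as distances between feasible sets. This is equivalent to estimating
optimal values. Indeed, the infima of $\JJ$ over two sets differ by at most their Hausdorff
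distance, and if $\pi$ solves \eqref{eq:BK}, then every set $\FF'$ of plans satisfies
\begin{equation}\label{eq:value}
\inf_{\FF'}\JJ-\min_{\FF(\nu)}\JJ\leq\dist(\pi,\FF').
\end{equation}
Conversely, every $\pi\in\FF(\nu)$ solves \eqref{eq:BK} for $\JJ=W(\cdot,\pi)$, and then
\eqref{eq:value} is an equality.


\section{Preliminaries}\label{sec:prelim}

A function on $\Omega_2$ is \emph{$c$-concave} if it has the form
$v(y)=\min_{x\in\Omega_1}(c(x,y)-u(x))$ with $u\in C(\Omega_1)$. For such $v$, we set
\[
g_v(x,y)\coloneqq c(x,y)-v(y)-\min_{y'\in\Omega_2}\big(c(x,y')-v(y')\big)\geq0 .
\]

\begin{lemma}[{Duality, \cite[Theorem~5.10]{Vil09}}]\label{lem:dual}
For every $\pi\in\PP(\Omega)$, there is a $c$-concave $v$ with $\GG(\pi)=\int g_v\dd\pi$.
In particular, if $\GG(\pi)=0$, then $g_v=0$ on $\supp\pi$ and
\begin{equation}\label{eq:mono}
c(x,y)+c(x',y')\leq c(x,y')+c(x',y)\quad\text{for all }(x,y),(x',y')\in\supp\pi .
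\end{equation}
\end{lemma}

In the quadratic setting, \eqref{eq:mono} reads $(x-x')\cdot(y-y')\geq0$. Moreover, the lemma
provides for each optimal $\pi$ a function $u\in C(K)$ such that
\begin{equation}\label{eq:potential}
\varphi(y)\coloneqq\max_{x\in K}\big(x\cdot y-u(x)\big)
\quad\text{satisfies}\quad x\in\partial\varphi(y)\ \text{ on }\supp\pi .
\end{equation}
We regard $\varphi$ as a convex function on $\R^d$. All its subgradients lie in $K$, and its
conjugate $\varphi^*$ is finite on $K$.

The next lemma is a standard use of gluing, cf.\ the shadow construction in \cite{EN22}.

\begin{lemma}\label{lem:glue}
For $\pi\in\Pi(\mu,\nu)$ and $\nu'\in\PP(\Omega_2)$, there is $\tilde\pi\in\Pi(\mu,\nu')$ with
$W(\pi,\tilde\pi)\leq W(\nu,\nu')$ and $\GG(\tilde\pi)\leq\GG(\pi)+C\,W(\nu,\nu')$.
\end{lemma}

\begin{proof}
The gluing lemma gives random variables with $(X,Y)\sim\pi$, $Y'\sim\nu'$, and
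$\E|Y-Y'|=W(\nu,\nu')$. Let $\tilde\pi$ be the law of $(X,Y')$. Since $c$ is Lipschitz on
$\Omega$, the costs of $\pi$ and $\tilde\pi$ differ by at most $C\,W(\nu,\nu')$. The same
construction, applied to optimal plans, shows that the two optimal values do so as well.
\end{proof}

For lower bounds, we use the elementary inequality
\begin{equation}\label{eq:supp}
W(\pi,\pi')\geq\int_\Omega\dist\big((x,y),\supp\pi'\big)\dd\pi(x,y).
\end{equation}


\section{Restoring Optimality by Moving the First Marginal}\label{sec:move}

Our aim is to move each point $x$ so that it develops a strict preference for its partner
$y$. Given a $c$-concave $v$ and $\tau\in(0,1]$, we call a continuous map
$T\colon\Omega\to\Omega_1$ a \emph{$\tau$-shortening for $v$} if $|T(x,y)-x|\leq C\tau$ and
there is $v_\tau\in C(\Omega_2)$ such that
\begin{equation}\label{eq:short}
c(T(x,y),y')-v_\tau(y')\geq c(T(x,y),y)-v_\tau(y)-g_v(x,y)+\kappa\tau|y-y'|^2
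\end{equation}
for all $(x,y)\in\Omega$ and $y'\in\Omega_2$. Like $C$, the constant $\kappa>0$ may depend only
on $\Omega$ and $c$. In the quadratic setting,
\begin{equation}\label{eq:quadshort}
T(x,y)=(1-\tau)x+\tau y
\end{equation}
is a $\tau$-shortening for every $v$, with $v_\tau=(1-\tau)v$. This follows from the identity
\[
c(T,y')-c(T,y)=(1-\tau)\big(c(x,y')-c(x,y)\big)+\tfrac\tau2|y-y'|^2 .
\]
A general cost has no such identity. The next lemma replaces it by an inequality with an
exponential nonlinearity. The use of a uniformly $c$-convex auxiliary function together with
an exponential resembles the barrier construction of Jiang and Trudinger \cite{JT14}.

\begin{lemma}\label{lem:step}
There are $w\in C(\Omega_2)$, constants $\Lambda,\kappa,t_0>0$, and a continuous map
$\Omega\times[0,1]\ni(x,y,t)\mapsto x_t\in\Omega_1$ with $|x_t-x|\leq Ct$ such that
\[
\Delta(x;y,y')\coloneqq c(x,y')+w(y')-c(x,y)-w(y)\quad\text{and}\quad
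\Psi(s)\coloneqq\frac{e^{\Lambda s}-1}{\Lambda}
\]
satisfy, for all $(x,y)\in\Omega$, $y'\in\Omega_2$, and $t\in[0,t_0]$,
\begin{equation}\label{eq:step}
\Delta(x_t;y,y')\geq\Delta(x;y,y')-t\,\Psi\big(\Delta(x;y,y')\big)+\kappa t|y-y'|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By compactness, the two maps in (C1) are uniformly bi-Lipschitz. By the inverse function
theorem, the first and second derivatives of $\chi_y$ are uniformly bounded. We first construct
$w$ (i), then derive a differential inequality from (C3) (ii), and finally integrate it (iii).

Ad (i): Fix a closed ball $B\subset\Omega_1$ with center $\hat x$ and put
$G_y(x)\coloneqq-c(x,y)-|x-\hat x|^2/(2\delta)$. We fix $\delta>0$ so small that, for all
$y\in\Omega_2$, the eigenvalues of $-D^2G_y$ lie in $[1/(2\delta),2/\delta]$ on $B$ and the
maximizer $\bar x(y)$ of $G_y$ over $B$ is an interior point. Then $\bar x$ and
$w(y)\coloneqq G_y(\bar x(y))$ are continuous, and
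\[
\Delta(\bar x(y);y,y')=G_{y'}(\bar x(y'))-G_{y'}(\bar x(y))
\geq\frac{|\bar x(y')-\bar x(y)|^2}{4\delta}.
\]
Moreover,
\[
\frac{|y-y'|}{C}\leq|\nabla_xc(\bar x(y),y')-\nabla_xc(\bar x(y),y)|
=|\nabla G_{y'}(\bar x(y))|\leq\frac2\delta|\bar x(y')-\bar x(y)| .
\]
Hence there is $\kappa_0>0$ with
\begin{equation}\label{eq:anchor}
\Delta(\bar x(y);y,y')\geq\kappa_0|y-y'|^2 .
\end{equation}
Using (C2), we define $x_t\coloneqq\chi_y((1-t)q_0+tq_1)$, where $q_0\coloneqq\nabla_yc(x,y)$ and
$q_1\coloneqq\nabla_yc(\bar x(y),y)$. This is continuous in $(x,y,t)$, and $|x_t-x|\leq Ct$.

Ad (ii): We may assume $r\coloneqq|y-y'|>0$. Let $F(q)\coloneqq\Delta(\chi_y(q);y,y')$.
The chain rule and (C1) give $|\nabla F|\geq r/C$. By Taylor's formula, $F(q)$ equals a
constant plus
\[
q\cdot(y'-y)+\int_0^1(1-s)\,D^2_{yy}c\big(\chi_y(q),y+s(y'-y)\big)[y'-y,y'-y]\dd s ,
\]
so that $|D^2F|\leq Cr^2$. A quasiconcave function has no strict local minimum in the interior
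of a segment. Thus $D^2F[\zeta,\zeta]\leq0$ whenever $\zeta\perp\nabla F$. This holds first in
the interior of $Q_y$, and then on $Q_y$ by continuity.

Now set $f(t)\coloneqq\Delta(x_t;y,y')$ and split $q_1-q_0$ into its components orthogonal and
parallel to $\nabla F$. Both are bounded, and the parallel one has length
$|f'|/|\nabla F|\leq C|f'|/r$. It follows that
\begin{equation}\label{eq:ode}
|f''|\leq Cr^2\quad\text{and}\quad f''\leq A|f'|\quad\text{on }[0,1],
\qquad\text{where }A\coloneqq Cr .
\end{equation}

Ad (iii): We compare $f'$ with the solution of $p'=A|p|$, $p(0)=f'(0)$. This gives
$f'\leq f'(0)/a$ on $[0,1]$, where $a\coloneqq e^{-A}$ if $f'(0)\geq0$ and $a\coloneqq e^{A}$
otherwise. Together with \eqref{eq:anchor}, we obtain
\[
f'(0)\geq a\big(f(1)-f(0)\big)\geq a\kappa_0r^2-af(0).
\]
Maximizing over $s\in\R$ shows that
\[
as-\Psi(s)\leq\frac{a\log a-a+1}{\Lambda}\leq\frac{(a-1)^2}{\Lambda}\leq\frac{Cr^2}{\Lambda}.
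\]
Since $a\geq1/C$, a sufficiently large $\Lambda$ yields $f'(0)\geq-\Psi(f(0))+2\kappa r^2$ with
a uniform $\kappa>0$. The first bound in \eqref{eq:ode} now implies \eqref{eq:step} for small
$t_0$.
\end{proof}

To turn \eqref{eq:step} into \eqref{eq:short}, the term $t\Psi(\Delta)$ must become the
difference of a function of $y'$ and the same function of $y$. We achieve this by letting the
step length depend exponentially on the potential.

\begin{lemma}\label{lem:short}
There is $\tau_0\in(0,1]$ such that every $c$-concave $v$ admits a $\tau$-shortening for every
$\tau\in(0,\tau_0]$.
\end{lemma}

\begin{proof}
Let $\tilde v\coloneqq v+w-\min(v+w)$. There is $M_0$, independent of $v$, with
$0\leq\tilde v\leq M_0$ and $|\Delta|\leq M_0$. Put
$\tau_0\coloneqq\min\{t_0e^{-\Lambda M_0},e^{-2\Lambda M_0}\}$ and
\[
t\coloneqq\tau e^{\Lambda\tilde v(y)}\in[\tau,t_0],\qquad T(x,y)\coloneqq x_t,\qquad
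v_\tau\coloneqq v-\tau\,\Psi\circ\tilde v .
\]
With $b\coloneqq\tilde v(y')-\tilde v(y)$, we have
$\Delta(x;y,y')=b+g_v(x,y')-g_v(x,y)\geq b-g_v(x,y)$. The derivative of $s\mapsto s-t\Psi(s)$
lies in $[0,1]$ on $(-\infty,M_0]$. Hence \eqref{eq:step} gives
\[
\Delta(T(x,y);y,y')\geq b-t\Psi(b)-g_v(x,y)+\kappa\tau|y-y'|^2 .
\]
By the choice of $t$, we have $t\Psi(b)=\tau\Psi(\tilde v(y'))-\tau\Psi(\tilde v(y))$.
After cancelling $w(y')-w(y)$, this is \eqref{eq:short}.
\end{proof}

\begin{proposition}\label{prop:repair}
Let $(X,Y)\sim\pi\in\PP(\Omega)$, let $v$ be as in Lemma~\ref{lem:dual}, and let $T$ be a
$\tau$-shortening for $v$. Let $\hat X$ be an $\Omega_1$-valued random variable with
$|\hat X-T(X,Y)|\leq h$. Then every plan $\pi'$ between the laws of $\hat X$ and $Y$ satisfies
\[
W(\pi,\pi')\leq C\Big(\tau+\frac h\tau+\sqrt{\frac{\GG(\pi)+\GG(\pi')}{\tau}}\Big).
\]
\end{proposition}

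\begin{proof}
By gluing, we may assume that there is $Y'$ with $(\hat X,Y')\sim\pi'$. We insert $(X,Y,Y')$
into \eqref{eq:short} and replace $T(X,Y)$ by $\hat X$. Since $D^2_{xy}c$ is locally bounded,
this causes an error of at most $Ch|Y-Y'|$. On taking expectations, the terms with $v_\tau$
cancel, because $Y$ and $Y'$ have the same law. Moreover,
$\E c(\hat X,Y')-\E c(\hat X,Y)\leq\GG(\pi')$. Thus
\[
\kappa\tau\,\E|Y-Y'|^2\leq\GG(\pi)+\GG(\pi')+Ch\,\E|Y-Y'| .
\]
The claim follows from Young's inequality and $W(\pi,\pi')\leq C\tau+h+\E|Y-Y'|$.
\end{proof}


\section{Error Estimates for General Meshes}\label{sec:mesh}

\subsection{Convergence of the Feasible Sets}

We allow the lower-level problem to be solved inexactly, so that regularization is covered
as well.

\begin{theorem}\label{thm:mesh}
Assume \textup{(C1)--(C3)}. Let $\nu,\nu'\in\PP(\Omega_2)$ with $W(\nu,\nu')\leq\eps$, and let
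$Z\subset\Omega_1$ be compact with $\dist(x,Z)\leq h$ for all $x\in\Omega_1$. Let $\FF'$ be a
set of plans with second marginal $\nu'$ and gap at most $\gamma$, such that every
$\mu\in\PP(Z)$ is the first marginal of some element of $\FF'$. Then
\[
d_H\big(\FF(\nu),\FF'\big)\leq C\big(h^{1/2}+(\eps+\gamma)^{1/3}\big).
\]
\end{theorem}

\begin{proof}
We may assume $h>0$. Put $\tau\coloneqq h^{1/2}+(\eps+\gamma)^{1/3}$. Since $W$ is bounded, we
may also assume $\tau\leq\tau_0$.

Let $\pi\in\FF(\nu)$. Lemma~\ref{lem:glue} gives a plan $\tilde\pi$ with second marginal
$\nu'$, $W(\pi,\tilde\pi)\leq\eps$, and $\GG(\tilde\pi)\leq C\eps$. We apply
Lemma~\ref{lem:short} and Proposition~\ref{prop:repair} to $\tilde\pi$. For $\hat X$ we take a
measurably chosen nearest point to $T(X,Y)$ in $Z$, and for $\pi'$ an element of $\FF'$ whose
first marginal is the law of $\hat X$. This gives $W(\pi,\pi')\leq C\tau$.

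Conversely, an element of $\FF'$ is within distance $\eps$ of a plan with second marginal $\nu$
and gap at most $\gamma+C\eps$. We apply Proposition~\ref{prop:repair} to this plan, with
$\hat X=T(X,Y)$ and an optimal $\pi'$. This yields an element of $\FF(\nu)$ at distance at most
$C\tau$.
\end{proof}

\begin{remark}
For finite $Z$ and discrete $\nu'$, the choice $\FF'=\FF(Z,\nu')$ with $\gamma=0$ gives the
bilevel Hitchcock problem. One may also keep a single, arbitrary optimal plan for each $\mu$.
Finally, one may add $\frac\gamma2\sum_{i,j}\pi_{ij}^2$ to the lower-level objective as in
\cite{Hil24}, since the resulting plans have gap at most $\gamma/2$. The estimate then needs no
coupling of $\gamma$ to the mesh, and the cost does not have to be made an optimization
variable.
\end{remark}

\subsection{Sharpness of the Exponents and a Counterexample}

Our lower bounds use plans that alternate along a line. Each alternation forces a small
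increase of the component of $x$ along that line, and these increases add up. We write
$\sigma_j\coloneqq0$ for even $j$ and $\sigma_j\coloneqq1$ for odd $j$.

\begin{lemma}\label{lem:alt}
Let $M\geq4$ be an integer, $\theta\coloneqq1/M$, and $I\subset\{0,\dots,M-1\}$. Suppose that
$(t_j)_{j\in I}$ is non-decreasing, that $|t_j|\leq\theta/10$, and that
$t_{j+1}-t_j\geq\frac45\theta^2$ whenever $j,j+1\in I$. Then $|I|\leq3M/4$.
\end{lemma}

\begin{proof}
The total increase is at most $\theta/5$, so $I$ contains at most $M/4$ pairs $\{j,j+1\}$.
It contains at least $M-1-2(M-|I|)$ such pairs. Hence $|I|\leq5M/8+1/2\leq3M/4$.
\end{proof}

\begin{proposition}\label{prop:sharp}
In the quadratic setting, the following holds for all sufficiently small $\eps,h>0$.

\textup{(i)} There are discrete $\nu,\nu'$ with $W(\nu,\nu')\leq\eps$ and $\pi\in\FF(\nu)$ such
that $\dist(\pi,\FF(\nu'))\geq\eps^{1/3}/C$.

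\textup{(ii)} There are a discrete $\nu$ and $\pi\in\FF(\nu)$ such that
$\dist(\pi,\FF(h\Z^d\cap K,\nu))\geq h^{1/2}/C$.
\end{proposition}

\begin{proof}
In both cases, $\theta=1/M$, and $\pi$ is the uniform measure on points $(x^j,y^j)$,
$j=0,\dots,M-1$, with $x^i\cdot y^j=0$ for all $i,j$. Such a plan is optimal. We let $\nu$ be
its second marginal and denote the unit vectors by $e_i$.

Ad (i): Let $M\coloneqq\lceil\eps^{-1/3}\rceil$, $x^j\coloneqq\sigma_je_2$, and
$y^j\coloneqq j\theta e_1$. Let $\nu'$ be uniform on the points
$\tilde y^j\coloneqq y^j-\eps\sigma_je_2$. Given $\pi'\in\FF(\nu')$, let $I$ be the set of all
$j$ for which there is $(\xi^j,\tilde y^j)\in\supp\pi'$ with $|\xi^j-x^j|\leq\theta/20$. Put
$t_j\coloneqq\xi^j_1$. For $i<j$ in $I$, \eqref{eq:mono} gives
\[
(t_j-t_i)(j-i)\theta\geq\eps(\xi_2^j-\xi_2^i)(\sigma_j-\sigma_i)
\geq\tfrac45\theta^3|\sigma_j-\sigma_i| .
\]
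By Lemma~\ref{lem:alt}, at least $M/4$ indices lie outside $I$. For each of them,
$(x^j,\tilde y^j)$ has distance at least $\theta/20$ from $\supp\pi'$. Hence \eqref{eq:supp}
gives $W(\pi,\pi')\geq\theta/80-\eps$.

Ad (ii): Let $M\coloneqq\lceil(2/h)^{1/2}\rceil$, $b\coloneqq e_1+\frac h2e_2$,
$x^j\coloneqq\sigma_j(e_2-\frac h2e_1)$, and $y^j\coloneqq j\theta b$. Given
$\pi'\in\FF(h\Z^d\cap K,\nu)$, define $I$ and $\xi^j$ as before with $y^j$ in place of
$\tilde y^j$, and put $t_j\coloneqq\xi^j\cdot b$. Then $|t_j|\leq\theta/10$, and $t_j$ is
non-decreasing by \eqref{eq:mono}. Since $\xi^j_1\in h\Z$, the number $t_j$ is within
$h\theta/40$ of $h\Z+\sigma_jh/2$. Thus $t_{j+1}-t_j\geq\frac25h\geq\frac45\theta^2$ for
$j,j+1\in I$. As above, $W(\pi,\pi')\geq\theta/80$.
\end{proof}

The next example shows that (C1) alone does not even give qualitative convergence.

\begin{example}\label{ex:counter}
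Let $\Omega_1=\Omega_2=[-2,2]^4$, and let $a_1,a_2,a_3\in\R^2$ be unit vectors with sum zero.
For $i,j\in\{1,2,3\}$, set
\[
x_i\coloneqq(a_i,0),\quad y_j\coloneqq(0,-a_j),\quad z_{ij}\coloneqq x_i-y_j,\quad
p_{ij}\coloneqq\begin{cases}(a_i,\frac12a_i),&i=j,\\(a_i,2a_i+3a_j),&i\neq j,\end{cases}
\]
and $H_{ij}(z)\coloneqq p_{ij}\cdot(z-z_{ij})+\frac18|z-z_{ij}|^2$. Each of the two blocks in
which $z_{kl}$ differs from $z_{ij}$ contributes at most $-\frac34+\frac38$ to
$H_{ij}(z_{kl})$. Hence $\max_{k,l}H_{kl}=H_{ij}$ near $z_{ij}$. This maximum is the sum of
$\frac18|z|^2$ and a piecewise affine convex function. We convolve the latter with an even
mollifier of small support. The result is a function $H\in C^\infty(\R^4)$ with
$D^2H\geq\frac14\mathrm{Id}$ that equals $H_{ij}$ on $B(z_{ij},r)$ for some $r\in(0,1)$.
The cost $c(x,y)\coloneqq H(x-y)$ satisfies (C1).

Since $c(x_i,y_j)=0$ for all $i,j$, the uniform measure $\pi$ on the points $(x_i,y_i)$ is
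optimal. Let $\nu$ be its second marginal. For $0<\eps<r/2$, let $\nu_\eps$ be uniform on the
points $y_j^\eps\coloneqq y_j+\eps(0,a_j)$. Suppose that the support of some
$\pi'\in\FF(\nu_\eps)$ contains points $(x_i+\zeta_i,y_i^\eps)$ with $|\zeta_i|<r/2$ for all
three $i$. Because $\sum_{j\neq i}p_{ij}=2p_{ii}$, we find
\[
\sum_{j\neq i}c(x_i+\zeta_i,y_j^\eps)-2c(x_i+\zeta_i,y_i^\eps)
=-3\eps+\tfrac34\eps\,\zeta_i\cdot(0,a_i)<0 .
\]
By \eqref{eq:mono}, the sum of the left-hand sides over $i$ is non-negative, a contradiction.
Thus \eqref{eq:supp} gives $\dist(\pi,\FF(\nu_\eps))\geq r/6$, although
$W(\nu,\nu_\eps)\leq\eps$. For $\JJ=W(\cdot,\pi)$, the optimal values with data $\nu_\eps$
therefore do not converge to that of \eqref{eq:BK}, whatever nodes are used for the control.
\end{example}


\section{Optimal Choice of Prescribed Nodes}\label{sec:random}

From now on, we work in the quadratic setting and discretize only the control.
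By Theorem~\ref{thm:mesh} and Proposition~\ref{prop:sharp}(ii), a Cartesian grid with $N$ nodes
has worst-case error of order $N^{-1/(2d)}$. Random nodes do better, because they come closer
to a given segment than to a given point.

\begin{lemma}\label{lem:segment}
Let $K'\in\{K,3K\}$, let $S\subset K'$ be a segment of length $\ell>0$, and let $Z$ consist of
$N$ independent uniform points of $K'$. Then, for all $r>0$,
\[
\Prob\big(\dist(S,Z)>r\big)\leq e^{-N\ell r^{d-1}/C},
\qquad\text{and}\qquad\E\dist(S,Z)^2\leq C(N\ell)^{-2/(d-1)} .
\]
\end{lemma}

\begin{proof}
We may assume that $r$ is at most the diameter of $K'$. There are at least $\ell/(2r)$ disjoint
open balls of radius $r$ centered on $S$, and each meets $K'$ in a set of volume at least
$r^d/C$. This proves the first bound. The second follows by integration.
\end{proof}

\begin{theorem}\label{thm:random}
Consider the quadratic setting, and let $Z$ consist of $N\geq2$ independent uniform points of
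$K$. Then, for every $\nu\in\PP(K)$ and every $\pi\in\FF(\nu)$,
\[
\E\dist\big(\pi,\FF(Z,\nu)\big)\leq C\,N^{-1/(2d-1)} .
\]
\end{theorem}

\begin{proof}
Put $\theta\coloneqq N^{-1/(2d-1)}$. Let $\pi_\theta$ be the image of $\pi$ under
$(x,y)\mapsto((1-\theta)x+\theta y,y)$, so that $W(\pi,\pi_\theta)\leq C\theta$.
With $\varphi$ from \eqref{eq:potential}, define
\[
\varphi_\theta\coloneqq(1-\theta)\varphi+\tfrac\theta2|\cdot|^2,\qquad
g(x,y)\coloneqq\varphi_\theta^*(x)+\varphi_\theta(y)-x\cdot y,\qquad
p\coloneqq\nabla\varphi_\theta^* .
\]
Then $g=0$ on $\supp\pi_\theta$. For $y\in K$, the function $g(\cdot,y)$ is convex and
non-negative on $\R^d$ and has a zero in $K$. Its gradient $p-y$ is Lipschitz with constant
$1/\theta$. These properties imply
\begin{equation}\label{eq:smooth}
|p(x)-y|^2\leq\frac2\theta\,g(x,y),\qquad g(x',y)\leq2g(x,y)+\frac{|x'-x|^2}{\theta}.
\end{equation}
Let $\xi(y)$ be the first node that minimizes $g(\cdot,y)$ over $Z$. We set
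$m(y)\coloneqq g(\xi(y),y)$ and $\hat g(x,y)\coloneqq g(x,y)-m(y)$. The function $\hat g$ is
non-negative on $Z\times K$, and it differs from $c$ by a function of $x$ plus a function of $y$.

We round $\pi_\theta$ to the nodes (i), show that near ties between nodes are rare where $m$ is
large (ii), and then restore optimality (iii). All expectations refer to $Z$.

Ad (i): Fix $(x,y)\in\supp\pi_\theta$, and let $x^*$ minimize $g(\cdot,y)$ over
$K\cap\partial B(x,\theta)$. Let $S$ be the segment from $x$ to $(x+x^*)/2$. It does not depend
on $Z$, so $\rho\coloneqq\dist(S,Z)$ satisfies $\E\rho^2\leq C\theta^4$ by
Lemma~\ref{lem:segment}. We claim that
\begin{equation}\label{eq:round}
\min_{\xi\in Z}\Big(|\xi-x|+\frac{\hat g(\xi,y)}{\theta^2}\Big)
\leq\theta+\rho+\frac{\rho^2}{\theta^3}.
\end{equation}
If $|\xi(y)-x|\leq\theta$, we take $\xi=\xi(y)$. Otherwise, convexity and $g(x,y)=0$ give
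$g(x^*,y)\leq m(y)$, and hence $g(\cdot,y)\leq m(y)/2$ on $S$. By \eqref{eq:smooth}, a node
$\xi$ closest to $S$ then satisfies $\hat g(\xi,y)\leq\rho^2/\theta$. This proves
\eqref{eq:round}. Let $\hat\pi$ arise from $\pi_\theta$ by replacing $x$ with the first
minimizer in \eqref{eq:round}. By Fubini's theorem,
\begin{equation}\label{eq:rounded}
\E\,W(\pi_\theta,\hat\pi)\leq C\theta,\qquad\E\int\hat g\dd\hat\pi\leq C\theta^3 .
\end{equation}

Ad (ii): Fix $y\in K$. Let $m\leq m'$ be the two smallest values of $g(\cdot,y)$ at the nodes,
and set
\[
R(y)\coloneqq\frac\theta4+\Big(\sqrt{\frac{m'}{\theta}}-\frac{m'-m}{\theta^2}\Big)_+ .
\]
Every node $\xi\neq\xi(y)$ has $g(\xi,y)\geq m'$. Using the subadditivity of the square root
and $\sqrt{s/\theta}\leq\theta/4+s/\theta^2$ with $s=g(\xi,y)-m'$, we obtain
\begin{equation}\label{eq:margin}
\sqrt{g(\xi,y)/\theta}\leq R(y)+\hat g(\xi,y)/\theta^2
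\quad\text{for all }\xi\in Z\setminus\{\xi(y)\}.
\end{equation}
We now show that $\E R(y)\leq(d+1)\theta$. Let $V(t)$ be the volume of
$\{x\in K\colon g(x,y)\leq t\}$. Contracting this set towards a zero of $g(\cdot,y)$ gives
$V(\lambda t)\geq\lambda^dV(t)$ for $\lambda\in(0,1)$. In particular, $V$ is continuous on
$(0,\infty)$. Conditionally on $m'=t>0$, the minimum $m$ therefore has the distribution
function $V/V(t)$ on $[0,t]$.

If $m'\leq\theta^3$, the positive part in $R(y)$ is at most $\theta$. If $m'=t>\theta^3$, it is
at most $\sqrt{t/\theta}$, and it vanishes unless $m>(1-\delta)t$, where
$\delta\coloneqq\sqrt{\theta^3/t}$. This event has conditional probability at most
$1-(1-\delta)^d\leq d\delta$. Since $d\delta\sqrt{t/\theta}=d\theta$, the bound on $\E R(y)$
follows.

Ad (iii): Let $\pi'\in\FF(Z,\nu)$ have the same marginals as $\hat\pi$. Its optimality gives
$\int\hat g\dd\pi'\leq\int\hat g\dd\hat\pi$. For a $1$-Lipschitz function $f$ on
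$\R^d\times\R^d$, put
\[
\alpha_1(\xi)\coloneqq f(\xi,p(\xi)),\qquad
\alpha_2(y)\coloneqq f(\xi(y),y)-\alpha_1(\xi(y)).
\]
The function $f(\xi,y)-\alpha_1(\xi)-\alpha_2(y)$ vanishes for $\xi=\xi(y)$. At all other
nodes, \eqref{eq:smooth} and \eqref{eq:margin} bound its modulus by
\[
|y-p(\xi)|+|y-p(\xi(y))|\leq3\sqrt{g(\xi,y)/\theta}\leq3R(y)+3\hat g(\xi,y)/\theta^2 .
\]
Both $\alpha_1$ and $\alpha_2$ integrate to zero against $\hat\pi-\pi'$. The
Kantorovich--Rubinstein formula thus yields
\[
W(\hat\pi,\pi')\leq6\int R\dd\nu+\frac{6}{\theta^2}\int\hat g\dd\hat\pi .
\]
By (ii) and \eqref{eq:rounded}, the right-hand side has expectation at most $C\theta$.
The triangle inequality completes the proof.
\end{proof}

This rate cannot be improved by any other choice of nodes that is made in advance.

\begin{theorem}\label{thm:randomlower}
Consider the quadratic setting, and let $Z\subset K$ be any deterministic or random set of at
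most $N$ points. Then there are $\nu\in\PP(K)$ and $\pi\in\FF(\nu)$, depending only on the law
of $Z$, such that
\[
\E\dist\big(\pi,\FF(Z,\nu)\big)\geq C^{-1}N^{-1/(2d-1)} .
\]
\end{theorem}

\begin{proof}
Let $M$ be the smallest even integer with $M^{2d-1}\geq2^dN$, and put
$\theta\coloneqq1/(2dM)$. By Fubini's theorem, there is a unit vector $e$ that is almost surely
not parallel to any difference of two distinct nodes. Likewise, there is
$x^1\in[-\frac12,\frac12]^d$ such that the number $N_1$ of nodes within distance $\theta/2$ of
$x^1$ satisfies $\E N_1\leq N\theta^d$. Put $x^0\coloneqq x^1-e/2\in K$.

We identify $e^\perp$ with $\R^{d-1}$ by a linear isometry. Let $\nu$ be the law of
$\theta(k+s)\in e^\perp\cap K$, where $k$ and $s$ are independent and uniform in
$\{1,\dots,M\}^{d-1}$ and $[0,\frac12]^{d-1}$. We call $y=\theta(k+s)$ \emph{red} if all entries
of $k$ are even, and \emph{blue} otherwise. Set $x(y)\coloneqq x^1$ for red and
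$x(y)\coloneqq x^0$ for blue points. The law $\pi$ of $(x(y),y)$ is optimal, because
$(x^1-x^0)\cdot y=0$ on $\supp\nu$.

Let $\pi'\in\FF(Z,\nu)$. By Lemma~\ref{lem:dual}, there is a function $u$ on $Z$ such that
$\pi'$ pairs each $y$ only with maximizers of $\xi\cdot y-u(\xi)$ over $Z$. By the choice of
$e$, the maximizer $\xi(y)$ is unique for $\nu$-a.e.\ $y$. Call $y$ \emph{bad} if
$|\xi(y)-x(y)|>\theta/2$. In that case, $(\xi(y),y)$ has distance at least $\theta/2$ from
$\supp\pi$.

Fix $s$ such that the maximizer is unique at all points $\theta(k+s)$, and order these points
lexicographically. The cell on which a given node is the unique maximizer is convex. Consider
two consecutive red points of one cell. Their midpoint is again of the form $\theta(k+s)$, lies
in the cell, and is strictly between them in the order. Hence it is blue. A cell with $r$ red
points therefore contains at least $r-1$ blue points. If its node is within $\theta/2$ of
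$x^1$, these blue points are bad, while the red points in all other cells are bad. It follows
that at least $(M/2)^{d-1}-N_1$ of the $M^{d-1}$ points are bad. We average over $s$ and use
\eqref{eq:supp} with the two plans interchanged. This gives
\[
\E\dist\big(\pi,\FF(Z,\nu)\big)\geq\frac\theta2\Big(2^{1-d}-\frac{N\theta^d}{M^{d-1}}\Big)
\geq2^{-d-1}\theta .\qedhere
\]
\end{proof}


\section{Nodes Adapted to the Solution}\label{sec:free}

We stay in the quadratic setting and now optimize over the nodes too. For $\pi\in\FF(\nu)$, let
\[
E_N(\pi)\coloneqq\inf\big\{\dist(\pi,\FF(Z,\nu))\colon Z\subset K,\ |Z|\leq N\big\}.
\]
By \eqref{eq:value}, this is the error caused by admitting only controls with $N$ atoms in
\eqref{eq:BK}. We compare it with the smallest radius $\rho_N(\pi)$ for which $N$ closed balls
centered in $\supp\pi$ cover $\supp\pi$. By \eqref{eq:mono}, the map $(x,y)\mapsto x+y$ is
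uniformly bi-Lipschitz on $\supp\pi$, so that
\begin{equation}\label{eq:cover}
\rho_N(\pi)\leq CN^{-1/d}.
\end{equation}

\subsection{Upper Bounds}

Let $\varphi$ be as in \eqref{eq:potential}. In this subsection, we write
$g(x,y)\coloneqq\varphi^*(x)+\varphi(y)-x\cdot y\geq0$ for $x\in K$ and $y\in\R^d$.
For $\xi\in\partial\varphi(\eta)$, expanding both sides shows that
\begin{equation}\label{eq:three}
g(\xi,y)+g(x,\eta)=g(x,y)+(\xi-x)\cdot(\eta-y).
\end{equation}

\begin{lemma}\label{lem:atoms}
Let $\theta\in(0,1]$ and $\xi_a\in\partial\varphi(\eta_a)$ for $a=1,\dots,N$, and set
$m(y)\coloneqq\min_ag(\xi_a,y)$. Suppose that every $(x,y)\in\supp\pi$ admits an index $a$ with
\begin{equation}\label{eq:atoms}
|\xi_a-x|+|\eta_a-y|\leq6\theta,\qquad g(\xi_a,y)\leq m(y)+\theta^3 .
\end{equation}
Then $E_N(\pi)\leq C\theta$.
\end{lemma}

\begin{proof}
Let $(X,Y)\sim\pi$, and let $a$ be the first index that satisfies \eqref{eq:atoms} for $(X,Y)$.
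The law $\tilde\pi$ of $(\xi_a,Y)$ is within $6\theta$ of $\pi$. The function $g-m$ is
non-negative on $\{\xi_1,\dots,\xi_N\}\times K$ and differs from $c$ by a function of $x$ plus
a function of $y$. Hence $\GG(\tilde\pi)\leq\theta^3$. Let $\bar\eta_a$ be the projection of
$\eta_a$ onto $K$. Then $\hat X\coloneqq(1-\theta)\xi_a+\theta\bar\eta_a$ takes at most $N$
values and is within $6\theta^2$ of $(1-\theta)\xi_a+\theta Y$. It remains to apply
Proposition~\ref{prop:repair} to $\tilde\pi$, with $\tau=\theta$, the map
\eqref{eq:quadshort}, and an optimal $\pi'$.
\end{proof}

To choose the pairs $(\xi_a,\eta_a)$, we use Minty's parametrization \cite{Min62}, in the
spirit of Dudley's approximation of convex bodies \cite{Dud74} and of the refined
Fenchel--Young inequality in \cite{Car23}. The parameters form a finite analogue of a dense
forest, cf.\ \cite{SW16}.

\begin{theorem}\label{thm:free}
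In the quadratic setting, every $\nu\in\PP(K)$, $\pi\in\FF(\nu)$, and $N\geq2$ satisfy
\[
\textup{(i)}\quad E_N(\pi)\leq C\rho_N(\pi)^{2/3},\qquad\qquad
\textup{(ii)}\quad E_N(\pi)\leq C\Big(\frac{\log N}{N}\Big)^{2/(3d-1)} .
\]
\end{theorem}

\begin{proof}
Ad (i): We may assume $\rho\coloneqq\rho_N(\pi)\in(0,1]$. Let $(\xi_a,\eta_a)$ be the centers of
the covering balls. If $(x,y)\in\supp\pi$ lies in the ball with index $a$, then
$g(\xi_a,y)\leq\rho^2$ by \eqref{eq:three}. Thus Lemma~\ref{lem:atoms} applies with
$\theta=\rho^{2/3}$.

Ad (ii): Let $\theta\coloneqq(C_0\log N/N)^{2/(3d-1)}$ with a large constant $C_0$, and put
$\rho\coloneqq\theta^{3/2}$. We may assume $\theta\leq1$. Among the segments of length $\theta$
in $3K$, there is a family of at most $C\rho^{-2d}$ that approximates all others up to
Hausdorff distance $\rho/2$. Since $N\theta\rho^{d-1}=C_0\log N$, Lemma~\ref{lem:segment} and a
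union bound give points $z_1,\dots,z_N$ such that every segment of length $\theta$ in $3K$
passes within distance $\rho$ of one of them.

We decompose $z_a=\xi_a+\eta_a$ with $\xi_a\in\partial\varphi(\eta_a)$. By \eqref{eq:three},
all $x'\in K$ and $y'\in\R^d$ satisfy
\begin{equation}\label{eq:minty}
2g(\xi_a,y')+|\xi_a-x'|^2+|\eta_a-y'|^2\leq2g(x',y')+|z_a-x'-y'|^2 .
\end{equation}
Fix $(x,y)\in\supp\pi$ and an index $b$ with $g(\xi_b,y)=m(y)$. Some $z_a$ is within
$\theta+\rho$ of $x+y$, so \eqref{eq:minty} gives $m(y)\leq2\theta^2$. We verify
\eqref{eq:atoms} in three cases.

Suppose first that $|\xi_b-x|>\theta$. Then there are $x'\in[x,\xi_b]$ with
$|x'-x|\leq\theta$ and an index $a$ with $|z_a-x'-y|\leq\rho$. By convexity,
$g(x',y)\leq m(y)\leq g(\xi_a,y)$. Hence \eqref{eq:minty} yields both
$g(\xi_a,y)\leq m(y)+\rho^2/2$ and $|\xi_a-x'|^2+|\eta_a-y|^2\leq\rho^2$.

Suppose next that $|\xi_b-x|\leq\theta$ and $|\eta_b-y|>2\theta$. Then there are
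$y'=(1-\lambda)y+\lambda\eta_b$ with $\lambda\in[0,\frac12]$ and $|y'-y|\leq\theta$, and an
index $a$ with $|z_a-\xi_b-y'|\leq\rho$. By convexity, $g(\xi_b,y')\leq m(y)\leq2\theta^2$.
Hence \eqref{eq:minty} with $x'=\xi_b$ gives $|\xi_a-\xi_b|^2+|\eta_a-y'|^2\leq5\theta^2$.
It also shows that the affine function $L\coloneqq g(\xi_a,\cdot)-g(\xi_b,\cdot)$ satisfies
$L(y')\leq\rho^2/2$. Since $L(\eta_b)\geq0$, we conclude that
$g(\xi_a,y)-m(y)=L(y)\leq\rho^2$.

In the remaining case, we take $a=b$. Thus \eqref{eq:atoms} always holds, and
Lemma~\ref{lem:atoms} proves the claim.
\end{proof}

\subsection{A Lower Bound}

We now construct an optimal plan that cannot be imitated with few atoms. We start from an
alternating pattern that no convex potential can reproduce. A sparse random sample of this
pattern is nevertheless optimal. A potential with few slopes that fitted the sample would also
fit most of the pattern, which is impossible.

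The last step uses the inequality of Vapnik and Chervonenkis \cite{VC71}. Suppose that a class
of sets has at most $\Gamma$ different traces on any $2n$ points, and that $n\geq2/\delta^2$.
Then the frequency of every set of the class in $n$ independent samples is within $\delta$ of
its probability, except on an event of probability at most $4\Gamma e^{-n\delta^2/8}$.

\begin{theorem}\label{thm:freelower}
Consider the quadratic setting with $d\geq3$. For every sufficiently large $N$, there are a
discrete $\nu$ and $\pi\in\FF(\nu)$ such that
\[
E_N(\pi)\geq C^{-1}(N\log N)^{-2/(3d-2)}\qquad\text{and}\qquad
E_N(\pi)\geq\frac{\rho_N(\pi)^{2/3}}{C\log N}.
\]
\end{theorem}

\begin{proof}
Let $M\geq4$ be an integer, to be fixed below, and put $\theta\coloneqq1/M$. For
$j,l\in\{0,\dots,M-1\}$ and $z\in[0,1]^{d-2}$, define
\[
y=\big(j\theta,\ l\theta-\sigma_j\theta^2,\ z\big),\qquad
x(y)\coloneqq\big(\tfrac1{20}j\theta^2,\ (l+\sigma_j)\theta,\ z\big).
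\]
Let $\bar\nu$ be the law of $y$ when $(j,l,z)$ is uniformly distributed. We say that
$\xi\in\R^d$ \emph{fits} $y$ if $|\xi_1|\leq\theta/10$ and $|\xi_2-x_2(y)|\leq\theta/10$.
Given $\xi^1,\dots,\xi^N\in\R^d$ and $u_1,\dots,u_N\in\R$, consider the set of all
$y\in\supp\bar\nu$ such that $\xi^a$ fits $y$ for some index $a$ that maximizes
$\xi^a\cdot y-u_a$. Let $\mathcal A$ be the class of all these sets.

We show that the sets in $\mathcal A$ have measure at most $3/4$ (i), that sparse samples give
optimal plans (ii), and that a suitable sample has the asserted properties (iii).

Ad (i): Fix $A\in\mathcal A$, $l$, and $z$. Let $I$ be the set of all $j$ whose point belongs to
$A$. For $j\in I$, let $t_j$ and $s_j$ be the first two coordinates of a fitting maximizer.
Maximizers are subgradients of one convex function. For $i<j$ in $I$, monotonicity thus gives
\[
(t_j-t_i)(j-i)\theta\geq\theta^2(s_j-s_i)(\sigma_j-\sigma_i)
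\geq\tfrac45\theta^3|\sigma_j-\sigma_i| .
\]
Lemma~\ref{lem:alt} yields $|I|\leq3M/4$, and hence $\bar\nu(A)\leq3/4$.

Ad (ii): We say that two points with parameters $(j,l,z)$ and $(j',l',z')$ \emph{collide} if
$|j-j'|\leq6$, $|l-l'|\leq1$, and $|z-z'|^2\leq2\theta^3$. Two independent samples of $\bar\nu$
collide with probability at most $C_1\theta^{(3d-2)/2}$, where $C_1$ depends only on $d$. Put
\[
\psi(t)\coloneqq\theta\sum_{i=0}^{M-1}(t-i\theta)_+,\qquad
\Phi(y)\coloneqq\frac\theta{40}y_1^2+\psi(y_2)+\frac12|z|^2 .
\]
For $y,y'\in\supp\bar\nu$, we then have
\[
\Phi(y')-\Phi(y)-x(y)\cdot(y'-y)=\frac{\theta^3}{40}(j-j')^2+\frac12|z-z'|^2+f(y_2')-f(y_2),
\]
where $f(t)\coloneqq\psi(t)-(l+\sigma_j)\theta t$. If $j$ is even, then $y_2$ minimizes $f$.
If $j$ is odd, then $f$ is minimal on $[l\theta,(l+1)\theta]$ and $f(y_2)=\min f+\theta^3$.
In that case, $|l-l'|\geq2$ implies $f(y_2')\geq\min f+\theta(\theta-\theta^2)\geq f(y_2)$.
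The right-hand side above is therefore non-negative unless $y$ and $y'$ collide. It follows
that, for every finite set $\Sigma\subset\supp\bar\nu$ without collisions, the uniform measure
on $\{(x(y),y)\colon y\in\Sigma\}$ is an optimal plan, with potential $\Phi$.

Ad (iii): For fixed $y$, membership in a set of $\mathcal A$ is determined by the signs of at
most $5N^2$ affine functions of the $(d+1)N$ parameters. Since $k$ affine functions on $\R^D$
have at most $(2k+1)^D$ sign patterns, we may take $\Gamma=(20nN^2+1)^{(d+1)N}$. We choose
$n\coloneqq\lceil C_2N\log N\rceil$ with $C_2$ so large that $4\Gamma e^{-n/512}\leq1/4$. Then
we let $M\geq4$ be the smallest integer with $C_1n\theta^{(3d-2)/2}\leq1/64$. Thus
\begin{equation}\label{eq:theta}
\theta^{-(3d-2)/2}\leq CN\log N .
\end{equation}

Now draw $n$ independent samples of $\bar\nu$. With probability at least $3/4$, every
$A\in\mathcal A$ contains at most $7n/8$ of them, by (i) and the Vapnik--Chervonenkis inequality
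with $\delta=1/8$. With probability at least $3/4$, at most $n/16$ of them collide with another
sample, by Markov's inequality. We fix an outcome with both properties and delete all colliding
samples. Let $\Sigma$ be the remaining set, $\pi$ the optimal plan from (ii), and $\nu$ its
second marginal. Every $A\in\mathcal A$ misses at least $n/16$ points of $\Sigma$.

Let $\pi'\in\FF(Z,\nu)$ with $|Z|\leq N$. By Lemma~\ref{lem:dual}, there is $A\in\mathcal A$
that contains every $y$ which $\pi'$ pairs with a fitting node. Hence the pairs $(\xi,y)$ in
which $\xi$ does not fit $y$ have $\pi'$-measure at least $1/16$. Each of them has distance at
least $\theta/20$ from $\supp\pi$. Indeed, $x_1(y)\in[0,\theta/20]$ and $x_2(y)$ depend only on
$(j,l)$, and points with different $(j,l)$ are at least $\theta$ apart. By \eqref{eq:supp},
\[
E_N(\pi)\geq\theta/320 .
\]
Together with \eqref{eq:theta}, this is the first estimate.

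For the second one, we cover the part of $\supp\pi$ that belongs to each pair $(j,l)$ with
$\lfloor N\theta^2\rfloor$ balls. By \eqref{eq:theta}, we have
$N\theta^2\geq\theta^{-3(d-2)/2}/(C\log N)$, which exceeds $1$ for large $N$. Hence
\[
\rho_N(\pi)\leq C(N\theta^2)^{-1/(d-2)}\leq C\theta^{3/2}\log N ,
\]
and the second estimate follows.
\end{proof}

We close with some comments on the scope of these results. In view of \eqref{eq:cover},
Theorem~\ref{thm:freelower} shows that the exponent $2/3$ in Theorem~\ref{thm:free}(i) cannot be
increased for $d\geq3$. Since $2/(3d-2)<1/d$ for such $d$, it also shows that no placement of
the nodes achieves the quantization rate $N^{-1/d}$ uniformly in $\nu$. The exact worst-case
exponent for adapted nodes remains open. So does the question whether the results of
Sections~\ref{sec:random} and~\ref{sec:free} extend from the quadratic cost to all costs that
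satisfy (C1)--(C3).


\end{document}
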